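# Nearly Deterministic Total Payments in Accuracy Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an accuracy auction with Gibbs selection, universal truthfulness determines the law of each person's payment but leaves the dependence between people open. We ask how close to deterministic the total payment can be made. With $n$ participants, value bound $V$ and temperature $T\ge V$, independent deployment has worst-case variance of order $V^2\cdot nV/T$. We construct *hedged deployment*, a universally truthful mechanism with the same individual laws and variance $O(V^2\log^3(2+nV/T))$, for every library and every report profile. At fixed temperature, the total is within $O(V\log^2 n)$ of its mean with probability $1-n^{-c}$, even when that mean is linear in $n$. No shared classifier and no report-independent coupling of the Gumbel draws can achieve this. For general monotone allocation rules, no universally truthful mechanism can.

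## 1 Introduction

A platform that chooses among classifiers also chooses who receives a correct prediction. Accuracy auctions use payments to elicit the value of correctness (Sadi et al., 2026). *The Price of Predictive Multiplicity* (Anonymous, 2026) studies these payments under Gibbs selection. It shows that the allocation rule fixes each participant's joint law of correctness and payment. It then reduces aggregate risk by giving independent model draws to separate blocks of participants.

Independence removes positive covariances, but it leaves fluctuations of order $\sqrt n$ at fixed temperature. We ask whether the remaining freedom can make the payments cancel one another's noise.

The natural attempt is to collect more from some people when others happen to pay little. Truthfulness obstructs this. A participant's price cannot depend on her own report, while every other payment can, so the shortfall she should cover is unknown when her price is set. Her price must also keep exactly its prescribed law.

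We show that almost complete cancellation is possible. The platform simulates the earlier payments at many reports that the participant could make. It then tilts her price distribution so that her conditional mean payment covers her share of the shortfall, whichever report she makes. Such a tilt exists when the shortfall varies slowly with her report. The main work is to preserve this regularity through successive corrections.

Our contributions are threefold. First, we construct a universally truthful implementation of Gibbs selection with polylogarithmic payment variance, uniformly over libraries (Sections 2 and 3). Second, we prove linear and quadratic variance lower bounds for fixed couplings and shared classifiers, respectively (Section 4.1). Third, we show that the improvement is impossible without regularity of the allocation rule in other people's reports (Section 4.2).

## 2 Problem Formulation

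We use the model of Anonymous (2026). A finite library $H$ is fixed, and $a_i(h)\in\{0,1\}$ indicates whether $h$ is correct for participant $i$. She has value $v_i\in[0,V]$, reports $b_i\in[0,V]$, and obtains utility $v_ia_i-p_i$.

**Model selection.** The Gibbs distribution and the correctness response are

$$q_b(h)\propto e^{s_b(h)/T},\qquad s_b(h)=\sum_i b_ia_i(h),\qquad \alpha_i(b)=\mathbb E_{h\sim q_b}a_i(h).$$

An *implementation* gives each participant a classifier with marginal law $q_b$. It must be universally truthful, meaning truthful for every fixed seed, and normalized, meaning that a zero report pays zero. Each participant then faces a threshold and pays it if her prediction is correct (Myerson, 1981). On $(0,V)$, this threshold has density $f_i(t,b_{-i})=\partial_t\alpha_i(t,b_{-i})$ (Anonymous, 2026, Theorem 1). All implementations therefore have the same mean payments,

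$$P_i(b)=\int_0^{b_i}t f_i(t,b_{-i})\,dt,\qquad \rho(b)=\sum_iP_i(b).$$

We study $R=\sum_ip_i$ at a fixed profile, with probabilities taken over the seed. Write $\sigma$ for the logistic function, and put

$$\beta=V/T,\qquad \lambda=n\beta,\qquad J=\lceil\lambda\rceil+2,\qquad \ell=\lceil\log_2J\rceil .$$

**Hedged deployment.** Assume $\beta\le\beta_0$ for a fixed constant $\beta_0$, and rescale so that $V=1$. Choose a confidence parameter $u\ge4\ell$ and set $A=C_1u\ell$. The constant $C_1$ and the constant $\varepsilon$ below depend only on $\beta_0$ and are fixed in the appendices.

A participant whose correctness is constant over $H$ does not affect $q_b$. She receives a free draw from $q_b$ and is omitted below.

Assign each remaining participant an independent round $r(i)\in\{1,\dots,\ell\}$, with $\Pr(r(i)=r)=2^{-r}$ for $r<\ell$. As functions of $b$, define

$$Q_r=\sum_{r(i)=r}P_i,\qquad B_r=\sum_{r(i)>r}P_i,\qquad D_r=\max\{A+B_r,\ Q_r/3\}. \tag{1}$$

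Thus $B_r$ is the mean payment still to be collected after round $r$.

For a function $Y$ of the profile and fixed $b_{-i}$, let $\Pi_iY$ be the function on $[0,1]$ that linearly interpolates the values

$$\Pi_iY(k/J)=\operatorname{clip}_{[-\varepsilon,\varepsilon]}\ \min_{0\le l\le J}\Big\{Y(l/J,b_{-i})+\varepsilon\frac{|k-l|}{J}\Big\},\qquad k=0,\dots,J.$$

The mechanism builds random functions $Y_r$ on all profiles, starting from $Y_0=0$. They represent the relative surcharge needed from later rounds. Round $r$ has three steps, each applied to all $i$ with $r(i)=r$.

1. **Tilt.** Take fresh independent copies $Y_{r-1}^{(1)},\dots,Y_{r-1}^{(J^2)}$ of $Y_{r-1}$, built with the same round assignment. Put
$$m_i=\Pi_iY_{r-1}-\frac1{J^2}\sum_{\nu}\Pi_iY_{r-1}^{(\nu)},\qquad \hat f_i(t)=\frac1t\frac{d}{dt}\Big[P_i(t,b_{-i})\big(1+m_i(t)\big)\Big]. \tag{2}$$

2. **Draw a threshold.** Let $F_i(t)=\int_0^t\hat f_i$. Draw an independent uniform $U_i\in[0,1]$, used at all profiles, and set $z_i=F_i^{-1}(\min\{U_i,F_i(1)\})$. If $U_i<F_i(1)$, the threshold is $c_i=z_i$. Otherwise a further uniform draw sets $c_i=0$ or $c_i=\infty$, with odds $\alpha_i(0,b_{-i}):(1-\alpha_i(1,b_{-i}))$.

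3. **Update.** With $\bar X_i$ denoting the average of $X_i$ over $U_i$, set
$$X_i(b)=\min\Big\{\frac{z_i}{D_r(b)},\frac{(b_i-z_i)_+}{A}\Big\},\qquad Y_r=Y_{r-1}-\sum_{r(i)=r}(X_i-\bar X_i). \tag{3}$$

Participant $i$ has correctness $a_i=\mathbf 1\{c_i\le b_i\}$. She pays $c_i$ if $a_i=1$ and zero otherwise. Her classifier is drawn from $q_b$ conditioned on $a_i(h)=a_i$.

**Proposition 1 (Truthful implementation).** *Hedged deployment is well defined and is an implementation of Gibbs selection. It satisfies $0\le p_i\le b_ia_i$ for every seed.*

The threshold does not use $b_i$, since (2) consults only a fixed grid of counterfactual reports. The density is affine in the tilt, and the tilt has mean zero, so the individual laws are exact. Appendix A gives the details.

## 3 Aggregate payment risk under hedging

**Theorem 1 (Polylogarithmic payment risk).** *For each $\beta_0>0$ there is a constant $C$ with the following property. For every library, every $n$, every $T\ge V/\beta_0$ and every $u\ge4\ell$, hedged deployment satisfies, at every report profile,*

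$$\operatorname{Var}(R)\le CV^2u\ell^2,\qquad \Pr\big(|R-\rho|>CVu\ell\big)\le e^{-u}. \tag{4}$$

The quantity $D_rX_i$ is the payment with its jump at $z_i=b_i$ replaced by a ramp of width at most $A/D_r$. Later rounds cancel nearly all the noise in these smoothed payments. The uncancelled noise comes mainly from thresholds on a ramp, and contributes variance $O(A)$ per round.

The ramps are just wide enough to keep $Y_r$ slowly varying in each report. The operator $\Pi_i$ then almost never changes the grid values it is given. Appendix B proves this by an induction in $L^u$, which avoids a union bound over profiles or classifiers.

**Corollary 1 (Nearly minimal risk at every profile).** *With $u=4\ell$, the variance is $O(V^2\log^3(2+\lambda))$. At every profile, the expected shortfall*

$$\mathrm{ES}_{0.99}(R)=\inf_t\{t+100\,\mathbb E(R-t)_+\}$$

*is then within $O(V\log^{3/2}(2+\lambda))$ of its infimum over all implementations. For $n\ge2$ and fixed $c>0$, the choice $u=\max\{4\ell,c\log n\}$ gives $|R-\rho|=O(V\log^2n)$ with probability at least $1-n^{-c}$.*

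Every implementation has expected shortfall at least $\rho$. Taking $t=\rho$ bounds it above by $\rho+50\sqrt{\operatorname{Var}R}$. All three claims now follow from (4).

The gain over independent deployment grows with $\lambda=nV/T$. This is the regime relevant to learning: welfare consistency for two-classifier Gibbs families requires $T_n=o(n)$, that is, $\lambda\to\infty$ (Anonymous, 2026, Corollary 1).

## 4 Limits of other designs

Throughout this section $T\ge V$. Since $f_i\le1/(4T)$, independent deployment has variance at most $\lambda V^2/12$.

### 4.1 Fixed couplings and shared decisions

A *fixed coupling* assigns $h_i=\arg\max_h\{s_b(h)+TG_{i,h}\}$ and charges critical payments. Each vector $(G_{i,h})_h$ consists of independent standard Gumbels. The joint law across participants is arbitrary but does not depend on the reports. This class contains every blockwise auction, as well as antithetic and stratified draws.

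The *balanced instance* has the two constant binary classifiers and $n/2$ participants of each label.

**Theorem 2 (Variance lower bounds).** *On the balanced instance with $4\mid n$:*

*(a) Every fixed coupling has $\operatorname{Var}(R)\ge\lambda V^2/125$ at some profile.*

*(b) Every implementation that deploys one shared classifier has $\operatorname{Var}(R)\ge(\lambda V/72)^2$ at some profile.*

For (a), a fixed coupling cannot cancel noise within every subset of participants, and the reports determine which subset is charged. Independence is therefore minimax optimal in this class, up to a constant. For (b), the total fluctuates with the identity of the winning group. No equal-billing assumption is needed. Appendix C.1 gives both proofs.

### 4.2 Responses without regularity across reports

Theorem 1 uses the fact that one person's report changes another's threshold density gradually. Regularity in a participant's own report is insufficient.

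**Theorem 3 (Irregular responses cannot be hedged).** *For every $n\ge2$ there are responses $\alpha_i$, with each curve $t\mapsto\alpha_i(t,b_{-i})$ equal to either $\sigma(t/T)$ or zero, such that every normalized, universally truthful mechanism with these responses has $\operatorname{Var}(R)\ge\lambda V^2/100$ at some profile.*

Each curve is, on its own, a possible Gibbs response. We let the choice between the two curves be a random function of $b_{-i}$. A constant fraction of participant $i$'s payment noise must then depend jointly on all the other reports. No other participant can cancel this part, since her own price omits one of those reports. Appendix C.2 makes the argument precise.

## 5 Related work

Huang & Kannan (2012) make Gibbs welfare selection truthful in expectation. Sadi et al. (2026) bound expected payments in accuracy auctions through learning stability. The closest work is Anonymous (2026), from which we take the model, the individual payment laws and the idea of designing their dependence. Its tail bounds come from independence between blocks. By Theorem 2(a), no choice of blocks achieves (4).

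When participants may receive different classifiers, correctness behaves as a digital good. Mehta & Vazirani (2004) represent randomized truthful auctions for such goods as lotteries over deterministic ones. Aggarwal et al. (2011) coordinate prices through hat puzzles, and their derandomization loses a constant factor of revenue. Ben-Zwi et al. (2009) lose an additive $\widetilde O(h\sqrt n)$ for discrete bids bounded by $h$. These guarantees are one-sided and hold at all profiles simultaneously. Ours is two-sided, keeps every individual law, and holds with high probability at each profile. Eső & Futó (1999) remove revenue risk under Bayesian incentive constraints, which allow transfers that universal truthfulness excludes.

Correcting earlier random errors by mean-preserving changes to later draws is a known idea in survey sampling (Bondesson & Thorburn, 2008) and discrepancy minimization (Alweiss et al., 2021). In those settings the accumulated error is available to the next step. Here it depends on a report that the next price may not use. The operator $\Pi_i$ is the standard Lipschitz envelope (McShane, 1934). Our moment estimates use Pinelis (1994), and Theorem 3 uses the decomposition of Hoeffding (1948).

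## 6 Discussion and Conclusion

Universal truthfulness forces individual Gibbs payments to be random, but it forces almost no randomness in their sum. At fixed temperature, the worst-case standard deviation falls from order $\sqrt n$ to $O(\log^{3/2}n)$ with no change to any individual law.

We do not know whether the logarithms are necessary. The constants depend on the bound for $V/T$, so vanishing temperatures are not covered. The constants are also large, and we claim no gain at practical sample sizes. Finally, the recursion has depth $\ell$ and branching $O(nJ^3)$. It uses $(nJ)^{O(\ell)}$ response evaluations, one-dimensional integrals and inversions, which is quasi-polynomial. A polynomial-time version remains open.

## References

G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. *Games and Economic Behavior*, 72:1–11, 2011.

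R. Alweiss, Y. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

Anonymous. The price of predictive multiplicity. Submitted to ICLR 2027, 2026.

O. Ben-Zwi, I. Newman, and G. Wolfovitz. A new derandomization of auctions. In *SAGT*, 2009.

L. Bondesson and D. Thorburn. A list sequential sampling method suitable for real-time sampling. *Scandinavian Journal of Statistics*, 35, 2008.

P. Eső and G. Futó. Auction design with a risk averse seller. *Economics Letters*, 65, 1999.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

Z. Huang and S. Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. In *FOCS*, 2012.

E. McShane. Extension of range of functions. *Bulletin of the AMS*, 40, 1934.

A. Mehta and V. Vazirani. Randomized truthful auctions of digital goods are randomizations over truthful auctions. In *EC*, 2004.

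R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22, 1994. arXiv:1208.2200.

B. Sadi, E. Saig, and N. Rosenfeld. Welfare-optimal classification with accuracy auctions. In *ICML*, 2026. arXiv:2606.02435.

## A Truthful implementation

In all appendices $V=1$. The letter $C$ and the constants in $\asymp$ depend only on $\beta_0$.

### A.1 Regularity of Gibbs responses

**Lemma 1.** *We have $0<f_i\le\beta/4$ and $\int_0^1f_i(t,b_{-i})\,dt\le\tau:=\tanh(\beta_0/4)$. Changing any one report by $\delta$ changes $\log f_i$ by at most $\beta\delta$.*

*Proof.* The odds $\alpha_i/(1-\alpha_i)$ are a ratio of two sums of Gibbs weights. Raising one report by $\delta$ multiplies each sum by a factor in $[1,e^{\beta\delta}]$. Hence $\operatorname{logit}\alpha_i$ changes by at most $\beta\delta$, and it rises by exactly $\beta\delta$ if the report is $b_i$. It follows that $f_i=\beta\sigma'(\operatorname{logit}\alpha_i)$. Now use $\sigma'\le1/4$, $|(\log\sigma')'|\le1$, and $\sigma(x+\beta)-\sigma(x)\le\tanh(\beta/4)$. □

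With $w_i=f_i(0,b_{-i})$, the lemma gives

$$f_i(t,b_{-i})\asymp w_i,\qquad P_i(t,b_{-i})\asymp w_it^2,\qquad P_i\le1,\qquad \rho\le\lambda/8. \tag{A.1}$$

Three properties of $\Pi_i$ follow directly from its definition.

- Its output is bounded by $\varepsilon$ and is $\varepsilon$-Lipschitz.
- Changing each grid value by at most $x$ changes the output by at most $x$.
- It is plain linear interpolation if all grid values are at most $\varepsilon$ in magnitude and consecutive values differ by at most $\varepsilon/J$.

### A.2 Proof of Proposition 1

Set $\varepsilon=(1-\tau)/(4+2e^{\beta_0})$ and suppress $b_{-i}$. For every seed, $|m_i|\le2\varepsilon$, and $|m_i'|\le2\varepsilon$ off the grid. Equation (2) reads

$$\hat f_i(t)=f_i(t)(1+m_i(t))+\frac{P_i(t)}t\,m_i'(t).$$

Lemma 1 gives $P_i(t)/t\le e^{\beta_0}f_i(t)/2$. Therefore

$$|\hat f_i-f_i|\le(2+e^{\beta_0})\varepsilon f_i=\tfrac12(1-\tau)f_i. \tag{A.2}$$

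So $\hat f_i$ is positive with total mass below one, and step 2 is well defined.

For each seed, $c_i$ is a function of $b_{-i}$ alone. Offering correctness at price $c_i$ is truthful and normalized, and it gives $0\le p_i\le b_ia_i$.

The copies in (2) have the same law as $Y_{r-1}$, so $\mathbb Em_i=0$ at every grid point. By piecewise linearity, $m_i$ and $m_i'$ both have mean zero, and $\mathbb E\hat f_i=f_i$. The remaining mass has mean $\alpha_i(0)+1-\alpha_i(1)$, so $\Pr(c_i=0)=\alpha_i(0)$. Hence $\Pr(a_i=1)=\alpha_i(b_i)$, and the conditional draw of the classifier has marginal law $q_b$. □

## B Proof of Theorem 1

### B.1 Notation and conditioning

We condition on the round assignment, except where its randomness is mentioned. Number the participants in order of their rounds. Let $\mathbb E_{i-1}$ condition on all the auxiliary copies and on $U_1,\dots,U_{i-1}$. These determine $m_i$, and

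$$\bar X_i=\mathbb E_{i-1}X_i,\qquad \mathbb E_{i-1}p_i=P_i\,(1+m_i(b_i))\le2P_i. \tag{B.1}$$

Definitions (1) and (3) give

$$0\le D_{r(i)}X_i\le p_i\le1,\qquad \sum_i\frac{P_i}{D_{r(i)}}=\sum_r\frac{Q_r}{D_r}\le3\ell. \tag{B.2}$$

Also $\ell\ge2$, $u\ge8$ and $e^u\ge J^4\ge2J+1$.

We use the following inequality (Pinelis, 1994, Theorem 4.1). For real martingale differences $d_i$ and $u\ge2$, with an absolute constant $C$,

$$\Big\|\sum_id_i\Big\|_u\le C\sqrt u\,\Big\|\Big(\sum_i\mathbb E_{i-1}d_i^2\Big)^{1/2}\Big\|_u+Cu\,\big\|\max_i|d_i|\big\|_u. \tag{B.3}$$

### B.2 The surcharge varies slowly

**Lemma 2.** *Let $\eta=e^{-9}\varepsilon$. If $C_1\ge2$ is large enough in terms of $\beta_0$, then for every round assignment, every $r$, and all profiles $b,\tilde b$ differing by $\delta$ in one coordinate,*

$$\|Y_r(b)\|_u\le\eta,\qquad \|Y_r(b)-Y_r(\tilde b)\|_u\le\eta\delta.$$

*Proof.* The constants $C$ in this proof do not depend on $C_1$.

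By (B.1) and (B.2), the martingale differences of $Y_r(b)$ are bounded by $1/A$, and their conditional variances sum to at most $6\ell/A$. Thus (B.3) gives $\|Y_r(b)\|_u\le C(\sqrt{u\ell/A}+u/A)$. This is at most $\eta$ for large $C_1$.

We prove the second bound by induction on $r$. It is trivial for $r=0$. Let $k$ be the changed coordinate, and use tildes for quantities evaluated at $\tilde b$. For $r(i)\le r$, put $\Delta_i=X_i(b)-X_i(\tilde b)$ and $D=D_{r(i)}(b)$.

By Lemma 1, each $P_j$ with $j\ne k$ changes by a factor of at most $e^{\beta\delta}$, and $P_k$ changes by at most $\beta\delta/4$. Since $D,\tilde D\ge A\ge1$,

$$|1/D-1/\tilde D|\le C\delta/D. \tag{B.4}$$

**Movement of a threshold.** Suppose $i\ne k$, and let $\Gamma_i=\delta+\sup_t|m_i(t)-\tilde m_i(t)|$. The induction hypothesis applies to $Y_{r(i)-1}$ and its copies at each of the $J+1$ grid points. The second property of $\Pi_i$ then gives

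$$\|\Gamma_i\|_u\le\delta+2(J+1)^{1/u}\eta\delta\le2\delta. \tag{B.5}$$

Let $G(t)=P_i(t,b_{-i})(1+m_i(t))$. By Lemma 1 and (A.1), $|G(t)-\tilde G(t)|\le Cw_it^2\Gamma_i$. Integration by parts gives

$$F_i(t)=\frac{G(t)}t+\int_0^t\frac{G(s)}{s^2}\,ds,\qquad\text{so}\qquad |F_i(t)-\tilde F_i(t)|\le Cw_it\,\Gamma_i.$$

By (A.2), both densities are comparable to $w_i$. If $z_i<\tilde z_i$, then $z_i<1$ and $F_i(z_i)=U_i\ge\tilde F_i(\tilde z_i)$. Hence

$$\frac{w_i}{C}(\tilde z_i-z_i)\le\tilde F_i(\tilde z_i)-\tilde F_i(z_i)\le F_i(z_i)-\tilde F_i(z_i)\le Cw_iz_i\Gamma_i.$$

The opposite ordering is symmetric. With $y=\min\{z_i,\tilde z_i\}$, we obtain

$$|z_i-\tilde z_i|\le C\Gamma_i\,y. \tag{B.6}$$

**Movement of a smoothed payment.** Still assume $i\ne k$. Let $g(z)=\min\{z/D,(b_i-z)_+/A\}$, so that

$$\Delta_i=[g(z_i)-g(\tilde z_i)]+[g(\tilde z_i)-\tilde g(\tilde z_i)].$$

The function $g$ has slope $-1/A$ on the interval

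$$I=\Big[\frac{b_i}{1+A/D},\,b_i\Big],\qquad |I|\le\frac{b_iA}{D}. \tag{B.7}$$

It has slope $1/D$ to the left of $I$ and vanishes to the right.

The first bracket is zero unless $y<b_i$. In that case (B.6) bounds its magnitude by

$$\frac dD+\frac{|[y,y+d]\cap I|}{A},\qquad d=C\Gamma_ib_i.$$

Under $\mathbb E_{i-1}$, the number $d$ is fixed and $y$ has density at most $Cw_i$ on $[0,1)$. Moreover,

$$\int_{\mathbb R}|[y,y+d]\cap I|^2\,dy\le d\int_{\mathbb R}|[y,y+d]\cap I|\,dy=d^2|I|.$$

The first bracket therefore has conditional second moment at most $Cw_id^2\big(b_i/D^2+b_i/(AD)\big)$.

By (B.4), the second bracket has magnitude at most $C\delta(b_i/D)\mathbf 1\{\tilde z_i<b_i\}$. Its conditional second moment is at most $C\delta^2w_ib_i^3/D^2$. Using $D\ge A$ and $w_ib_i^3\le CP_i$, we conclude that

$$|\Delta_i|\le\frac{C\Gamma_i}A,\qquad \mathbb E_{i-1}\Delta_i^2\le\frac{C\Gamma_i^2P_i}{AD}. \tag{B.8}$$

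For $i=k$, the variable $z_k$ does not move. Then (B.4) gives $|\Delta_k|\le C\delta/A$, and we set $\Gamma_k=\delta$.

**Summation.** Let $d_i=\Delta_i-\mathbb E_{i-1}\Delta_i$. The triangle inequality in $L^{u/2}$, with (B.2), (B.5) and (B.8), gives

$$\Big\|\sum_i\mathbb E_{i-1}d_i^2\Big\|_{u/2}\le\frac{C\delta^2\ell}A.$$

For every $i$, the variable $\Delta_i$ vanishes unless $\min\{z_i,\tilde z_i\}<1$. This event has conditional probability at most $F_i(1)+\tilde F_i(1)\le\beta$. Hence

$$\mathbb E\max_i|d_i|^u\le2^u\sum_i\mathbb E|\Delta_i|^u\le n\beta\,(C\delta/A)^u.$$

Since $(n\beta)^{1/u}\le e$, inequality (B.3) yields

$$\|Y_r(b)-Y_r(\tilde b)\|_u\le C\delta\big(\sqrt{u\ell/A}+u/A\big).$$

The constant does not depend on $r$. A sufficiently large $C_1$ makes the right side at most $\eta\delta$ and closes the induction. □

### B.3 Cancellation

Fix this $C_1$ and a profile $b$. Exchanging the order of summation in (3) gives

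$$\sum_iP_iY_{r(i)-1}=-\sum_iB_{r(i)}(X_i-\bar X_i).$$

Put $\xi_i=p_i-B_{r(i)}X_i$, which lies in $[0,1]$. By (B.1),

$$R-\rho=\underbrace{\sum_i(\xi_i-\mathbb E_{i-1}\xi_i)}_{M}+\underbrace{\sum_iP_i\big(m_i(b_i)-Y_{r(i)-1}(b)\big)}_{W}. \tag{B.9}$$

**Regular assignments.** Call the round assignment *regular* if $D_r(b)=A+B_r(b)$ for all $r$. In this paragraph, expectations are over the assignment.

For $r<\ell$, the events $r(i)=r$ and $r(i)>r$ are equally likely. Since $e^{x/3}+e^{-x}\le2$ on $[0,1]$, independence gives $\mathbb Ee^{Q_r/3-B_r}\le1$. The last round has probability at most $2/J$, so $\mathbb Ee^{Q_\ell/3}\le e^{2\rho/J}<2$. By Markov's inequality and $A\ge4u$,

$$\Pr(\text{not regular})\le2\ell e^{-A}\le e^{-3u}. \tag{B.10}$$

**The uncancelled noise.** On a regular assignment, $\xi_i=(p_i-DX_i)+AX_i$, where $D=D_{r(i)}$. The first term lies in $[0,b_i]$. It vanishes unless $U_i<F_i(1)$ and $z_i$ lies in the interval (B.7). Its conditional second moment is therefore at most $Cw_ib_i^3A/D\le CAP_i/D$. The second term satisfies $(AX_i)^2\le(A/D)p_i$.

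By (B.1) and (B.2), $\sum_i\mathbb E_{i-1}\xi_i^2\le CA\ell$. Orthogonality and (B.3) now give

$$\|M\|_2^2\le Cu\ell^2,\qquad \|M\|_u\le Cu\ell. \tag{B.11}$$

**The tilt error.** Fix $i$ and write $Y=Y_{r(i)-1}$. Let $L$ be the linear interpolation of the values $Y(k/J,b_{-i})$, evaluated at $b_i$. Then $\mathbb EL=0$, and $\|L-Y(b)\|_u\le\eta/J$ by Lemma 2.

Let $Z=\Pi_iY(b_i)-L$. It vanishes unless one of the $2J+1$ inequalities in the third property of $\Pi_i$ fails. By Lemma 2 and Markov's inequality, each fails with probability at most $e^{-9u}$. Thus $\Pr(Z\ne0)\le e^{-8u}$. Since $\|Z\|_4\le\varepsilon+\eta\le1$, Hölder's inequality gives $\|Z\|_2\le e^{-2u}$.

The average of the copies in (2), evaluated at $b_i$, has mean $\mathbb EZ$. Write it as $\mathbb EZ+S$. Here $S$ is an average of $J^2$ independent centered variables bounded by one. So $\|S\|_2\le1/J$, and $\|S\|_u\le Cu/J$ by (B.3). We have

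$$m_i(b_i)-Y(b)=\big(L-Y(b)-S\big)+\big(Z-\mathbb EZ\big).$$

Multiply by $P_i$ and sum over $i$. Since $\rho\le J\le e^u$, the two brackets give $W=W_1+W_2$ with

$$\|W_1\|_2\le C,\qquad \|W_1\|_u\le Cu,\qquad \|W_2\|_2\le e^{-u}. \tag{B.12}$$

**Conclusion.** On a regular assignment, (B.9), (B.11) and (B.12) give $\mathbb E(R-\rho)^2\le Cu\ell^2$.

On any assignment, (B.1) writes $R-\rho$ as a martingale of variance at most $2\rho$ plus a term bounded by $\rho$. Its second moment is at most $CJ^2$. By (B.10), irregular assignments contribute at most $C$ to the variance. This proves the first bound in (4).

On a regular assignment, Markov's inequality gives $\Pr(|M+W_1|>Cu\ell)\le e^{-2u}$ for a suitable $C$, and $\Pr(|W_2|>1)\le e^{-2u}$. Adding (B.10) proves the second bound. □

## C Lower bounds

Here $\beta\le1$. We use $\sigma'(1)>0.196$ and the following consequence of Cauchy–Schwarz:

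$$\operatorname{Var}Z\ge\Pr(Z=0)\,\mathbb EZ^2. \tag{C.1}$$

### C.1 Proof of Theorem 2

**Fixed couplings.** Pair each positive participant with a negative one. Let both members of pair $k$ report $x_k\in\{0,1\}$, so that the two scores tie.

A participant reporting one has response $\sigma(\beta(t-1))$. Her payment is a function of her own Gumbel vector, and this function does not depend on the other pairs' reports. Hence $R=\sum_kx_kZ_k$, where the variables $Z_k$ do not depend on $x$.

Each of the two payments in $Z_k$ has density between $\beta\sigma'(1)$ and $\beta/4$ on $(0,1)$. So $\Pr(Z_k=0)\ge1/2$ and $\mathbb EZ_k^2\ge2\beta\sigma'(1)/3$. Averaging over independent fair bits $x_k$ and applying (C.1) gives

$$\mathbb E_x\operatorname{Var}R=\frac14\operatorname{Var}\Big(\sum_kZ_k\Big)+\frac14\sum_k\operatorname{Var}Z_k\ge\frac{\lambda\sigma'(1)}{24}>\frac\lambda{125}.$$

**Shared decisions.** Let half of the positive participants report one and the other half report zero. Let every negative participant report $1/2$. Each classifier then has probability $1/2$, and a participant reporting $x$ has mean payment

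$$\int_0^xt\beta\sigma'(\beta(t-x))\,dt=\beta^{-1}\log\cosh(\beta x/2).$$

The mean payments $\rho_+$ and $\rho_-$ of the two label groups satisfy

$$\rho_+-\rho_-=\frac n{4\beta}\log\frac{\cosh(\beta/2)}{\cosh^2(\beta/4)}=\frac n{4\beta}\log\big(1+\tanh^2(\beta/4)\big)\ge\frac\lambda{72}.$$

The last step uses $\log(1+\tanh^2x)\ge0.9x^2$ on $[0,1/4]$.

Only correctly classified participants pay. The conditional mean of $R$ given the shared classifier is therefore $2\rho_+$ or $2\rho_-$, each with probability $1/2$. Thus $\operatorname{Var}R\ge(\rho_+-\rho_-)^2$. □

### C.2 Proof of Theorem 3

Fix a small $\zeta>0$ and a set $\mathcal S$ of $N$ points in $[1-\zeta,1]$. Norms below are $L^2$ norms for the uniform measure on powers of $\mathcal S$.

For a function $g$ on $\mathcal S^{n-1}$, let $g^\circ=\prod_j(\mathrm{Id}-E_j)g$, where $E_j$ averages over coordinate $j$. This is the orthogonal projection onto the top component of the Hoeffding decomposition.

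**Lemma 3.** *For large $N$, there is a set $\mathcal E\subset\mathcal S^{n-1}$ of density at least $1/2-\zeta$ with the following property. Every $g$ with $|g|\le1$ that vanishes off $\mathcal E$ satisfies $\|g^\circ\|^2\ge\|g\|^2/2-2\zeta$.*

*Proof.* The span of the functions that omit at least one coordinate has dimension at most $(n-1)N^{n-2}$. Let $\mathcal B$ be its sup-norm ball of radius $2^n$. For fixed $n$ and any fixed precision, $\mathcal B$ has a sup-norm net of size $\exp(O(N^{n-2}))$.

Include each point in $\mathcal E$ independently with probability $1/2$. For a fixed $\phi\in\mathcal B$, Hoeffding's inequality gives $\big|\|\phi\mathbf 1_{\mathcal E}\|^2-\|\phi\|^2/2\big|\le\zeta/2$ except with probability $\exp(-\Omega(N^{n-1}))$. A union bound over a sufficiently fine net yields a set $\mathcal E$ for which this difference is at most $\zeta$ on all of $\mathcal B$. Taking $\phi=1$ gives the density bound.

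For $g$ as in the statement, $\phi=g-g^\circ$ belongs to $\mathcal B$. Therefore

$$\|\phi\|^2=\langle g,\phi\mathbf 1_{\mathcal E}\rangle\le\tfrac14\|g\|^2+\|\phi\mathbf 1_{\mathcal E}\|^2\le\tfrac14\|g\|^2+\tfrac12\|\phi\|^2+\zeta.$$

So $\|\phi\|^2\le\|g\|^2/2+2\zeta$. The claim follows from $\|g^\circ\|^2=\|g\|^2-\|\phi\|^2$. □

Define $\alpha_i(t,b_{-i})=\sigma(\beta t)\mathbf 1\{b_{-i}\in\mathcal E\}$. Take any normalized, universally truthful mechanism with these responses, and put

$$g_i(b_{-i})=p_i(1,b_{-i})-\mathbb Ep_i(1,b_{-i}).$$

For almost every seed, the restriction of $g_i$ to $\mathcal S^{n-1}$ is bounded by one and vanishes off $\mathcal E$. At each point of $\mathcal E$, inequality (C.1) gives $\mathbb Eg_i^2\ge\frac34\cdot\frac13\beta\sigma'(1)$.

Regard $\sum_jg_j$ as a function on $\mathcal S^n$. Its Hoeffding component indexed by $\{1,\dots,n\}\setminus\{i\}$ is $g_i^\circ$, because every other $g_j$ omits a coordinate in that set. Orthogonality gives $\|\sum_ig_i\|^2\ge\sum_i\|g_i^\circ\|^2$. Applying Lemma 3 and averaging over the seed, we obtain

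$$\frac1{N^n}\sum_{b\in\mathcal S^n}\operatorname{Var}\Big(\sum_ip_i(1,b_{-i})\Big)\ge n\Big[\Big(\frac12-\zeta\Big)\frac{\beta\sigma'(1)}8-2\zeta\Big].$$

As $\zeta\to0$, the right side tends to $\lambda\sigma'(1)/16>\lambda/100$.

Finally, for $b\in\mathcal S^n$, the payments $p_i(b)$ and $p_i(1,b_{-i})$ differ with probability at most $\alpha_i(1,b_{-i})-\alpha_i(b)\le\zeta$. The standard deviations of the two totals thus differ by at most $n\sqrt\zeta$. Choosing $\zeta$ small enough proves the theorem. □
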